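# A Near-Linear Lower Bound in the Condition Number for Deterministic Minimization under Positive Curvature Along the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizer of the *SVRG-SBB* method of Ma et al. is dropped when all Hessian eigenvalues have magnitude at least $\mu$. For a $C^2$ objective with a minimizer, this hypothesis forces strong convexity. A Barzilai-Borwein step, however, measures curvature only in the direction of motion. We therefore study $L$-smooth functions that have a unique stationary point and satisfy $\langle\nabla^2f\,\nabla f,\nabla f\rangle\ge\mu\|\nabla f\|^2$ almost everywhere. This class lies between the strongly convex and the Polyak-Łojasiewicz classes, whose complexities scale as $\sqrt\kappa$ and $\kappa$, where $\kappa=L/\mu$. For every $\delta>0$, large $\kappa$ and $\varepsilon\le1/200$, we prove that in high dimension every deterministic first-order method needs $\Omega_\delta(\kappa^{1-\delta}\log(1/\varepsilon))$ gradients to reach relative accuracy $\varepsilon$. The bound also holds for randomized linear-span methods, including *SVRG* with any step size rule. Among these methods, gradient descent attains the optimal exponent of $\kappa$.

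## 1 Introduction

Adaptive step sizes aim to replace an unknown Lipschitz constant by the curvature observed along the iterates. The best-known example is the Barzilai-Borwein (*BB*) step [2], which Tan et al. [3] combined with *SVRG* for strongly convex problems. To treat non-convex ordinal embedding, Ma et al. [1] introduced the stabilized step

$$\eta=\frac{\|\Delta x\|^2}{|\langle\Delta x,\Delta y\rangle|+\epsilon\|\Delta x\|^2},$$

where $\Delta x$ is a displacement and $\Delta y$ is the resulting change of gradient.

Their analysis uses two structural hypotheses. One is the Polyak-Łojasiewicz (*PL*) inequality [1, Theorem 3]. The other is a lower bound $\mu$ on the magnitudes of the Hessian eigenvalues, under which they take $\epsilon=0$ [1, Corollary 1].

The second hypothesis excludes non-convex objectives. If $f\in C^2$ has a minimizer, its Hessian is positive definite there, and no eigenvalue can cross zero elsewhere. The hypothesis also concerns directions that the step size never measures. For a short gradient step, the quotient $\langle\Delta x,\Delta y\rangle/\|\Delta x\|^2$ tends to the Rayleigh quotient of the Hessian at the gradient. This suggests the weaker condition

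$$\langle\nabla^2f(x)\nabla f(x),\nabla f(x)\rangle\ge\mu\|\nabla f(x)\|^2.\tag{1}$$

Condition (1) makes the gradient norm decay at rate $\mu$ at every instant of every gradient flow, just as strong convexity does. It is the Euclidean form of the convex entropy decay used in the Bakry-Émery method [4], [5]. We ask:

*"How far can the linear rate under the PL inequality be improved when the curvature along the gradient is at least $\mu$?"*

Strongly convex functions have complexity $\Theta(\sqrt\kappa\log(1/\varepsilon))$ [6], [7]. Acceleration survives, up to logarithms, under strong star-convexity [8], and it fails under the restricted secant inequality with an upper error bound [9]. For *PL* functions, the $O(\kappa\log(1/\varepsilon))$ bound of gradient descent [10] is optimal, as Yue, Fang and Lin proved [11]. Bai et al. [12] and Peng et al. [13] obtained finite-sum versions, the latter for all randomized methods. Su et al. [14] study the eigenvalue hypothesis when the stationary point may be a saddle.

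The *PL* lower bounds do not transfer to the smaller class defined by (1). To our knowledge, the best lower bound for that class is the strongly convex one, of order $\sqrt\kappa$.

Our contributions are as follows.

- We prove an $\Omega_\delta(\kappa^{1-\delta}\log(1/\varepsilon))$ lower bound under (1), for every $\delta>0$. It holds for deterministic methods and for randomized linear-span methods, and it matches gradient descent up to $\kappa^\delta$.
- We construct a non-convex zero-chain on which the gradient norm decreases along every gradient flow. Zero-chains and resisting oracles come from [6], [15], and geometric scaling of successive stages is used in [11]. The recursion that enforces (1) is new.

The hard functions are high-dimensional, have Lipschitz gradients, and are $C^2$ on an open set of full measure. They are general objectives, not ordinal embedding losses. The constants depend on $\delta$ and are not optimized.

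**Organization.** Section 2 defines the function class. Section 3 develops the hard instance. Section 4 states its properties and the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Curvature Along the Gradient

We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max\{u,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. A function is $L$-smooth if its gradient is $L$-Lipschitz. Its Hessian then exists almost everywhere.

**Definition 1.** The class $\mathcal C(\mu,L)$ consists of the $L$-smooth functions on $\mathbb R^d$, for any $d$, that have exactly one stationary point and satisfy (1) almost everywhere.

It contains all $L$-smooth, $\mu$-strongly convex functions. The Bakry-Émery argument, recalled in Appendix E, places it inside the *PL* class.

**Proposition 1.** *Let $f\in\mathcal C(\mu,L)$. Then $f$ attains its minimum $f^\ast$, and $\|\nabla f\|^2\ge2\mu(f-f^\ast)$. Gradient descent with step size $1/L$ reduces $f-f^\ast$ by a factor $\varepsilon$ within $\lceil\kappa\log(1/\varepsilon)\rceil$ steps.*

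A first-order method starts at $x_0$ and receives $(f(x),\nabla f(x))$ at each query $x$. It is a *linear-span method* if every query, and the output, lies in $x_0$ plus the span of the gradients already received.

## 3 Development of the Hard Instance

### 3.1 The Existing Problems of Zero-Chains

This subsection is informal. In a zero-chain, each gradient reveals one new coordinate. The usual non-convex chains repeat a single stage, so the flow slows down and speeds up again at each stage. Condition (1) forbids any speeding up.

We pay for each acceleration by a larger deceleration on a faster time scale. A *controller* $s$ slides toward zero and draws $K$ *latches* $y_1,\dots,y_K$ forward in turn. A steep *wall* stops it whenever a latch lags behind. Latch $j$ also switches on a smaller and faster copy of the whole system, its *child*. Latch $j+1$ is revealed only when that child has finished.

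An unfinished child slows down enough to offset the negative curvature around it. A finished child exerts almost no force. Each level of the recursion multiplies the length of the chain by about $K$, and the condition number by slightly more than $K$.

### 3.2 A Recursive Block

Fix an integer $N\ge9$, let $\theta=1/(15N)$, and let $\nu$ be a large integer. Set

$$K=\nu^N,\quad h=\frac1{K\nu^3},\quad A=\frac h{\nu^2},\quad\lambda=\frac{\nu^6}h=K\nu^9,\quad\Lambda=K^{12}.$$

Then $\lambda A^2=\nu^2h=1/(K\nu)$, $\lambda^3A^2=\nu^{14}/h$ and $1/h\le K^2$. A last constant $\Lambda'$ is chosen large in terms of $N$ and $\nu$.

Constants $C$ and $O(\cdot)$ depend only on $N$, and $o(\cdot)$ refers to $\nu\to\infty$. Constants $C_\nu$ may also depend on $\nu$. All estimates are uniform in the depth of the recursion.

**Cutoffs.** Let $\chi$ be the smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$ with $\chi'(u)\propto\exp(-1/(u(1-u)))$ on $(0,1)$. We have $|\chi''|\le\chi'/(u(1-u))^2$, and $u^2\chi'(u)\le C\chi(u)$ for $0<u\le1/2$. Hence

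$$\chi'+|\chi''|\le C\chi^{1-\theta},\qquad|\chi''|\le C(\chi')^{1-\theta}.\tag{2}$$

Put $\zeta(u)=\chi(2-|u|)$ and $\mathrm{cl}(\sigma)=\int_0^\sigma(1-\chi(u-1))\,du$. Thus $\mathrm{cl}(\sigma)=\sigma$ for $\sigma\le1$, $\mathrm{cl}$ is constant for $\sigma\ge2$, and $\mathrm{cl}\le2$.

**Ramp.** Let

$$\rho(t)=\int_0^t\sin\Big(\frac\pi2\big(\chi(u)+\chi(u-7)\big)\Big)du.$$

Then $\rho=0$ on $(-\infty,0]$, $\rho(1)<1$ and $\rho'=1$ on $[1,7]$. On $[8,\infty)$ it equals a constant $\bar\rho\in[6,8]$. Moreover,

$$\sum_{j=1}^K\rho'\big(t-7(j-1)\big)^2=1\qquad(1\le t\le7K).\tag{3}$$

**Wall.** Let $\psi(z)=49K\chi(z-3)$ and $\Phi(w)=e^{\Lambda w}w_+^3$. Then $\Phi''\ge\Lambda\Phi'$, $\Phi'\ge\Phi\ge0$, and $\Phi'(w)\ge\Lambda$ for $w\ge1$.

**Spring.** For $0\le b\le8$, let

$$H(u)=\frac{u^2}2+\sqrt{u^2+K^{-2}}-K^{-1},\qquad U(z,b)=\frac{z^2}2+\zeta\Big(\frac zY\Big)\Big(H(z-b)-\frac{z^2}2\Big).$$

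On $|z|\ge Y$ we have $U_{zz}=1+O(1/Y)$. Fix an absolute constant $Y\ge100$ such that $|U_{zz}-1|\le1/10$ there. In that region, $U-z^2/2$ has bounded derivatives up to order two, and it vanishes for $|z|\ge2Y$. The function $U$ is nonnegative and strictly convex in $z$. Also $H''\ge1$, and

$$H''(u)\ge K/3\ \text{ if }|u|\le1/K,\qquad|H'(u)|\ge1/2\ \text{ if }|u|\ge1/K.\tag{4}$$

**End correction.** Let

$$J(\sigma)=\nu^{-1}\zeta(\sigma+9/2)\sum_{c\in\{-5,-4\}}\sqrt{(\sigma-c)^2+K^{-2}}.$$

Then $J$ and $J'$ are $O(1/\nu)$, and $J''\ge-C/\nu$. Within distance $1/K$ of $-5$ or $-4$, we have $J''\ge K/(3\nu)$.

**Recursion.** A *block* is a function $F(a,x)$ of an amplitude $a\ge0$ and a state $x$, together with a *status* $S(x)\in[0,1]$. Block $0$ has no state variables, with $F_0=0$ and $S_0=1$. The state of block $k+1$ is

$$x=(s,y_1,x_1,y_2,\dots,x_{K-1},y_K),$$

where each $x_j$ is a state of block $k$. For $a>0$, define

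$$\begin{aligned}
&\sigma=s/a,\qquad z_j=y_j/(ha),\qquad t=7K(\mathrm{cl}(\sigma)+5),\qquad t_j=t-7(j-1),\\
&\Gamma_1=1,\qquad\Gamma_{j+1}=\chi(z_j-2)\,S_k\big(x_j/(Aa)\big),\\
&b_j=\rho(t_j)\big[1-(1-\Gamma_j)(1-\chi(z_j))\big],\\
&a_j=Aa\,\chi(z_j-1),\qquad W_j=t_j-6-\psi(z_j).
\end{aligned}$$

The new block is

$$F_{k+1}=\frac{s^2+\Lambda's_+^2}2+a^2\Big[J(\sigma)+\sum_{j=1}^K\Big(\frac{\Phi(W_j)}K+\nu h\,U(z_j,b_j)\Big)\Big]+\lambda\sum_{j=1}^{K-1}F_k(a_j,x_j),\tag{5}$$

extended to $a=0$ by continuity. Its status is

$$S_{k+1}(x)=\chi(s+2)\,\chi(y_K/h-2).$$

We number the latches of all depths in the order in which they appear in $x$. Their number satisfies $T_{k+1}=K+(K-1)T_k$, so $(K-1)^k\le T_k\le K^k$ for $k\ge1$.

## 4 Complexity Analysis of the Hard Instance

We first analyze one block, and then join several blocks to obtain the logarithmic factor. Throughout, $\nu$ is sufficiently large in terms of $N$.

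### 4.1 Curvature of One Block

The first lemma collects the structural properties. Its proof is in Appendix A.

**Lemma 1.** *The following hold for every $k$.*

1. *$F_k$ is nonnegative, homogeneous of degree two, and $L_k$-smooth on $\{a\ge0\}$, with $L_k\le C_\nu\lambda^k$. Also $|\partial_aF_k|\le\bar Ra$, where $\bar R$ does not depend on $k$.*
2. *$F_k(0,\cdot)$ is a sum of one-variable functions, each quadratic on both half-lines with second derivative at least $1$.*
3. *If latches $i,\dots,T_k$ vanish at $x$, then so do the partial derivatives of $F_k(a,\cdot)$ in latches $i+1,\dots,T_k$.*
4. *If $S_k(x)<1$, then $F_k(1,x)\ge1/2$.*

Condition (1) alone does not pass through the recursion, because a parent changes the amplitude of a child and pushes on its status. We therefore allow an amplitude velocity $\alpha\in\mathbb R$ and a push $p$ with $|p|\le\nu^{-1/2}$. At the point $(1,x)$, define

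$$\begin{aligned}
&v=-\nabla_xF_k+p\nabla S_k,\qquad w=v-\alpha x,\qquad R=\partial_aF_k,\\
&Q=\nabla^2F_k[(\alpha,v),(\alpha,v)],\qquad\dot S=\langle\nabla S_k,w\rangle,\qquad\ddot S=\nabla^2S_k[w,w].
\end{aligned}$$

Let $E(\alpha)=\alpha^2/K$ for $|\alpha|\le1/\nu$, and $E(\alpha)=K^{10}|\alpha|^3$ otherwise. Let $D=D'+D''$, where

$$\begin{aligned}
D'&=\nu^{-1/2}\big(\mathbf 1\{S_k<1\text{ or }|R|>1/K\}+\dot S^2+|\ddot S|\big),\\
D''&=K^{11}|R|^3\,\mathbf 1\{|R|>\nu(1+|\alpha|)\}.
\end{aligned}$$

**Lemma 2.** *For every $k$ there is an open set $\Omega_k$ of full measure such that, for $x\in\Omega_k$, the function $F_k$ is $C^2$ near $(1,x)$ and*

$$Q+E(\alpha)\ge\tfrac14\|v\|^2+D\tag{6}$$

*for all $\alpha\in\mathbb R$ and $|p|\le\nu^{-1/2}$.*

For $\alpha=p=0$, inequality (6) gives (1) with $\mu=1/4$ at every depth. The surplus $D$ is what the parent uses. The proof is in Appendix B.

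### 4.2 Lower Bound for a Chain of Blocks

Fix $k\ge1$ and a small $\beta>0$. Define $\tilde F_0=0$ and

$$\tilde F_n(a,x,x')=F_k(a,x)+\tilde F_{n-1}\big(\beta aS_k(x/a),\,x'\big),\tag{7}$$

again extended to $a=0$ by continuity. The function $f=\tilde F_n(1,\cdot)$ has $nT_k$ latches. Let $x_0$ have first coordinate $s=-5$ and all other coordinates zero.

**Theorem 1.** *There is $\beta\in(0,1/2]$, independent of $k$ and $n$, such that the following hold for all $k,n\ge1$.*

1. *$f\in\mathcal C(1/4,C_\nu\lambda^k)$ and $f^\ast=0$.*
2. *$f(x_0)\le13$ and $\|\nabla f(x_0)\|\le6$.*
3. *$f$ has the property in Lemma 1(3) for its $nT_k$ latches.*
4. *$f\ge\beta^{2(n-1)}/2$ wherever the last latch vanishes.*

The proof is in Appendix C. Choosing the parameters gives the main result, proved in Appendix D.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c_\delta,\kappa_\delta>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_\delta$ and $0<\varepsilon\le1/200$. For every deterministic first-order method that makes at most*

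$$c_\delta\,\kappa^{1-\delta}\log(1/\varepsilon)$$

*queries, there is $f\in\mathcal C(\mu,L)$, in dimension at most $3\kappa\log(1/\varepsilon)$, on which the output $\hat x$ satisfies*

$$f(\hat x)-f^\ast>\varepsilon\big(f(x_0)-f^\ast\big)\qquad\text{and}\qquad\|\nabla f(\hat x)\|^2>\varepsilon\|\nabla f(x_0)\|^2.$$

**Corollary 1.** *Under the same conditions, a single $f\in\mathcal C(\mu,L)$ gives these conclusions with probability one for all randomized linear-span methods with this budget. In particular, they hold on the finite sum whose components all equal $f$, for SVRG with any scalar step sizes, mini-batch sizes, momentum and restarts.*

This covers both algorithms of [1]. Adding (1) to the *PL* inequality does not let any of these methods improve the exponent of $\kappa$.

## 5 Conclusions

We studied the restriction of the curvature hypothesis of [1] to the gradient direction. It gives the gradient flow the same decay of the gradient norm as strong convexity. Nevertheless, the optimal exponent of $\kappa$ for deterministic and linear-span methods is $1$, and not $1/2$. We have not removed the factor $\kappa^\delta$, nor treated unrestricted randomized methods or functions that are $C^2$ everywhere.

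## Appendix

### A. Proof of Lemma 1

We induct on $k$, the case $k=0$ being trivial. Write $(F,S)$ for block $k$ and $(F^+,S^+)$ for block $k+1$. Nonnegativity and homogeneity are clear, so we work at $a=1$.

Put $\phi_j=\Phi'(W_j)$ and $\phi=\sum_j\phi_j$. Since $t\le49K$, we have $\phi\le C_\nu$, with a bound independent of $\Lambda'$. We also have

$$\phi_j>0\ \Rightarrow\ t_j>6\text{ and }z_j<4;\qquad t_j\ge7\text{ and }z_j\le3\ \Rightarrow\ W_j\ge1.\tag{8}$$

Let $\gamma_j,\gamma_j',\gamma_j''$ be the values of $\chi,\chi',\chi''$ at $z_j-1$. If $\gamma_j>0$, put $\hat x_j=x_j/a_j$ and $R_j=\partial_aF(1,\hat x_j)$. Otherwise put $R_j=0$.

**Parts 1 and 2.** A term $a^2\varphi(x/a)$ contributes $2\varphi-\langle x,\nabla\varphi\rangle$ to $R=\partial_aF^+$. The contributions are as follows.

- The term $J$ gives $O(1/\nu)$.
- The walls give $O(\phi)$, because $\phi>0$ implies $\sigma>-5$.
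- The springs give $O(K\nu h)$. Indeed, $2U-zU_z$, $U_b$ and $\langle x,\nabla S\rangle$ are $O(1)$, and $\rho'(t_j)\ne0$ for at most two $j$.
- Child $j$ gives $\lambda A^2\gamma_j(\gamma_j-z_j\gamma_j')R_j$.

Therefore

$$|R|\le C(1+\phi)+\frac C{K\nu}\sum_j\gamma_j|R_j|.\tag{9}$$

Since $C/\nu\le1/2$, this gives a bound $\bar R$ independent of $k$.

Subtract $\nu h\sum z_j^2/2$ from the bracket in (5). What remains is a $C^2$ function of at most $3K$ coordinates, with bounds independent of $k$. Its derivative in each coordinate vanishes outside a bounded interval. Its homogeneous extension thus has Hessian norm at most $C_\nu$.

The map $(a,x)\mapsto(a_j,x_j)_{j<K}$ has Jacobian norm at most $1$, because $KA^2$ and $A/h$ are $o(1)$. The remaining chain-rule terms $\lambda a_jR_j\nabla^2a_j$ are bounded by $C_\nu$. Hence $L_{k+1}\le\lambda L_k+C_\nu$. The function extends smoothly in the $C^{1,1}$ sense to $a=0$, where

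$$F^+(0,x)=\frac{s^2+\Lambda's_+^2}2+\frac\nu{2h}\sum_jy_j^2+\lambda\sum_jF(0,x_j).$$

**Part 3.** The case $a=0$ follows from Part 2. Let $a>0$, and consider a latch after position $i$.

If it is some $y_j$, then it and the preceding latch vanish. Thus $\Gamma_j=b_j=z_j=0$, and spring $j$ has zero gradient. No other term depends on $y_j$ nearby.

If it belongs to child $j$, then the last latch of that child vanishes, so $S(x_j/(Aa))=0$ nearby. Only $\lambda F(a_j,x_j)$ matters. Its derivative vanishes by induction if position $i$ lies in this child. Otherwise $y_j=0$, so $a_j=0$ and Part 2 applies.

**Part 4.** If $s<-1$, then $F^+\ge1/2$. If $s\ge-1$ and $S^+<1$, then $z_K<3$. Now (8) gives $F^+\ge e^\Lambda/K$. ∎

### B. Proof of Lemma 2

The case $k=0$ is trivial. We keep the notation of Appendix A. Let $\Omega_{k+1}$ consist of the states with $s\ne0$ such that every $j<K$ satisfies one of the following:

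- $z_j<1$ and no coordinate of $x_j$ is zero;
- $z_j>1$ and $\hat x_j\in\Omega_k$.

This set is open and has full measure by Fubini's theorem, and $F^+$ is $C^2$ near its points. Fix such a state, together with $\alpha$ and $p$.

Dots denote derivatives along $x+\tau w$ at $\tau=0$, with $a=1$. Along the line $(1+\tau\alpha,x+\tau v)$, the normalized state is $x+\tau w/(1+\tau\alpha)$. For $\varphi=\varphi(x/a)$, the derivatives along this line are therefore

$$(a^2\varphi)''=\ddot\varphi+2\alpha\dot\varphi+2\alpha^2\varphi,\qquad(a\varphi)'=\dot\varphi+\alpha\varphi,\qquad(a\varphi)''=\ddot\varphi.\tag{10}$$

We split $Q$ according to the terms of (5):

$$Q=(1+\Lambda'\mathbf 1\{s>0\})v_s^2+Q^J+\sum_j\big(Q_j^\Phi+Q_j^U\big)+\sum_{j<K}Q_j^F.$$

#### Step 1: Velocities

Differentiating (5) gives

$$v_s=-s-\Lambda's_+-7\,\mathrm{cl}'(\sigma)\phi+O(\nu^{-1/2}),\tag{11}$$

and the last term vanishes for $\sigma\ge-1$.

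The velocity $v_{y_j}$ equals $-\nu U_z(z_j,b_j)$ plus at most one further force:

| Range of $z_j$ | Source | Further force |
|---|---|---|
| $(0,1)$ | $b_j$ | $O(\nu)$ |
| $(1,2)$ | child $j$ | $-u_j$, where $u_j=\nu^2\gamma_j\gamma_j'R_j$ and $u_K=0$ |
| $(2,3)$ | $b_{j+1}$, or $S^+$ if $j=K$ | $O(1/h)$, and zero unless $t_j>7$ |
| $(3,4)$ | wall $j$ | $\phi_j\psi'(z_j)/(Kh)\in[0,C\phi/h]$ |

Put $Z=1+|\alpha|+\phi$. Since $\dot\sigma=v_s-\alpha\sigma$ and $\dot z_j=v_{y_j}/h-\alpha z_j$, we obtain

$$|\dot\sigma|\le CZ\ \text{ if }-7\le\sigma\le-1,\qquad|\dot z_j|\le CK^4Z\ \text{ if }z_j\in(0,1)\cup(2,4).\tag{12}$$

If $\phi_j>0$ and $3<z_j<4$, then $b_j=\rho(t_j)\ge5$, so

$$\dot z_j\ge\nu/h-4|\alpha|.\tag{13}$$

By (11) and (13), there is a constant $C_1$ such that, whenever $\sigma<1$ and $\phi_j>0$,

$$\dot W_j=\dot t-\psi'(z_j)\dot z_j\le C_1K(1+|\alpha|)-49K\phi.\tag{14}$$

Call the state *overloaded* if $\phi>C_1(1+|\alpha|)$.

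#### Step 2: The children

If $\gamma_j=0$, then $Q_j^F\ge\|v_{x_j}\|^2$ by Lemma 1(2). In this case put $P_j=0$.

Suppose $\gamma_j>0$. The only outside force on $x_j$ comes from spring $j+1$, and it vanishes unless $z_j>2$. Thus

$$v_{x_j}=\lambda a_j\big(-\nabla_xF(1,\hat x_j)+p_j\nabla S(\hat x_j)\big),\qquad|p_j|\le\frac{C\nu h}{\lambda A^2}=\frac C\nu.$$

Apply the induction hypothesis at $\hat x_j$, with push $p_j$ and amplitude velocity

$$\alpha_j=\lambda^{-1}\big(\alpha+\gamma_j'\dot z_j/\gamma_j\big).$$

Denote the resulting quantities by $D_j,S_j,\dot S_j,\ddot S_j$. Put

$$\xi_j=|\gamma_j''/\gamma_j|^{1/2}|\dot z_j|/\lambda,\qquad\ell_j=E(\alpha_j)+|R_j|\xi_j^2,\qquad P_j=\tfrac12\lambda^3a_j^2D_j.$$

The chain rule and (10) give

$$Q_j^F\ge\tfrac14\|v_{x_j}\|^2+\lambda^3a_j^2(D_j-\ell_j).$$

Let $\omega_j=\gamma_j^{-\theta}(\nu^{-5}+|\alpha|/\lambda)$. By (2), the table and $\lambda h=\nu^6$,

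$$|\alpha_j|+\xi_j\le C\big(\omega_j+\nu^{-4}|R_j|\big).$$

Call the child *heavy* if $|R_j|>\nu^{3/2}(1+\omega_j)$. Write $I_j=\mathbf 1\{1<z_j<2\}$. We bound the loss $\ell_j$ in three cases.

(a) *The child is heavy.* Then $1+|\alpha_j|+\xi_j\le C\nu^{-3/2}|R_j|$. Hence $D_j\ge K^{11}|R_j|^3\ge2\ell_j$.

(b) *It is not heavy, and $\omega_j\le\nu^{-2}$.* Then $|\alpha_j|+\xi_j=O(\nu^{-2})$ and $\ell_j=O(\nu^{-5/2})$. If $|R_j|>1/K$, then $\ell_j\le D_j/2$. Otherwise $\ell_j\le(\alpha_j^2+\xi_j^2)/K$, so

$$\lambda^3a_j^2\ell_j\le\frac C{K^2\nu}\big(\alpha^2+I_j\dot z_j^2\big).$$

(c) *It is not heavy, and $\omega_j>\nu^{-2}$.* Then $|\alpha_j|+\xi_j\le C\omega_j$ and $\ell_j\le CK^{10}\omega_j^3$, so

$$\lambda^3a_j^2\ell_j\le CK^{10}A^2\gamma_j\big(\lambda\nu^{-5}+|\alpha|\big)^3.$$

If $|\alpha|\ge\lambda\nu^{-5}$, this is at most $CA^2E(\alpha)$. Otherwise $\gamma_j^\theta<2\nu^{-3}$. Then $\gamma_j\le K^{-15}$, and the loss is at most $K^{-2}I_j$.

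In all cases,

$$Q_j^F\ge\tfrac14\|v_{x_j}\|^2+P_j-\frac{C(\alpha^2+I_j\dot z_j^2)}{K^2\nu}-K^{-2}I_j-CA^2E(\alpha).\tag{15}$$

We need three properties of $P_j$.

First, if $z_j>2$, then $a_j=A$, and the first two derivatives of $S(x_j/A)$ along $w$ are $\lambda\dot S_j$ and $\lambda^2\ddot S_j$. By definition,

$$P_j\ge\tfrac12\nu^{3/2}h\lambda^2\big(\mathbf 1\{S_j<1\text{ or }|R_j|>1/K\}+\dot S_j^2+|\ddot S_j|\big).\tag{16}$$

The prefactor exceeds $K$.

Second,

$$|\alpha|\le1\text{ and }|u_j|>1\quad\Longrightarrow\quad P_j\ge K.\tag{17}$$

Indeed, here $\gamma_j|R_j|\ge\nu^{-2}/C>1/K$. A heavy child has $P_j\ge\frac12\lambda^3A^2\gamma_j^2R_j^2\ge K$. Any other child has $\gamma_j|R_j|\le C\nu^{3/2}\gamma_j^{1-\theta}$. This gives $\gamma_j\ge\nu^{-4}$ and $P_j\ge\nu^{11/2}/(2h)\ge K$.

Third, the children that are not heavy contribute at most $C\nu^{1/2}(1+|\alpha|)$ to (9). By Hölder's inequality, the cube of the contribution of the heavy children is at most $C(K\nu^3)^{-1}\sum_{\text{heavy}}\gamma_j^2|R_j|^3$. Case (a) now yields

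$$D''\le CK^{11}\phi^3\,\mathbf 1\{\text{overloaded}\}+\tfrac12\sum_jP_j.\tag{18}$$

#### Step 3: Walls and springs

From (10) and $\Phi''\ge\Lambda\Phi'$,

$$Q_j^\Phi\ge\frac{\phi_j}K\Big(\frac\Lambda2\dot W_j^2-\psi''(z_j)\dot z_j^2+7K\,\mathrm{cl}''(\sigma)\dot\sigma^2-\alpha^2\Big).\tag{19}$$

If $|z_j|\le Y$, put $d_j=\dot z_j-\dot b_j$. With $H$ evaluated at $z_j-b_j$, completing a square in (10) gives

$$Q_j^U\ge\nu h\Big(\tfrac12H''d_j^2-H'\ddot b_j-C\alpha^2/H''\Big).\tag{20}$$

If $|z_j|>Y$, put $d_j=v_{y_j}/h$. The part $z_j^2/2$ of $U$ contributes exactly $\nu hd_j^2$. To the remainder we apply (10), the choice of $Y$ and Young's inequality. In both ranges we get

$$Q_j^U\ge\nu h\Big(\tfrac12d_j^2-C\big(\alpha^2+\dot b_j^2+|\ddot b_j|\big)\Big).\tag{21}$$

Both $v_{y_j}^2/h^2$ and $I_j\dot z_j^2$ are at most $C(d_j^2+\dot b_j^2+\alpha^2)$. Also $h^2\le1/(K^2\nu)$, $E(\alpha)\ge\alpha^2/K$ and $KA^2=o(1)$. By (15) and (18), inequality (6) follows once we prove

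$$X\ge D'+CK^{11}\phi^3\,\mathbf 1\{\text{overloaded}\},\tag{22}$$

where

$$\begin{aligned}
X={}&\tfrac12E(\alpha)+\big(\tfrac34+\Lambda'\mathbf 1\{s>0\}\big)v_s^2+Q^J+\sum_j\big(Q_j^\Phi+Q_j^U\big)+\tfrac12\sum_jP_j\\
&-\frac C{K^2\nu}\sum_j\big(d_j^2+\dot b_j^2\big)-K^{-2}\sum_jI_j.
\end{aligned}$$

Note that $1/(K^2\nu)=o(\nu h)$.

#### Step 4: States with large forces

By (12), $D'\le CK^8Z^2$ and $Q^J\ge-CZ^2$. Moreover,

$$\dot b_j^2+|\ddot b_j|\le CK^8Z^2+C\lambda^2\big(\dot S_{j-1}^2+|\ddot S_{j-1}|\big),$$

where the last term is present only if $j\ge2$ and $z_{j-1}>2$. After multiplication by $\nu h$, that term is $o(P_{j-1})$ by (16). Hence (19) and (21) give

$$X-D'\ge\tfrac12E(\alpha)+\Lambda'v_s^2\mathbf 1\{s>0\}+\frac\Lambda{2K}\sum_j\phi_j\dot W_j^2-CK^8Z^3-C\phi v_s^2\mathbf 1\{\sigma\ge1\}.$$

This proves (22) in three cases.

- *$\sigma\ge1$.* Here $|v_s|\ge1$ by (11). The negative terms and the last term of (22) total at most $C_\nu v_s^2+\frac12E(\alpha)$, with $C_\nu$ independent of $\Lambda'$. We choose $\Lambda'$ larger than this constant.
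- *$\sigma<1$ and the state is overloaded.* By (14), the wall term is at least $\Lambda K\phi^3/2$. This suffices because $Z\le C\phi$.
- *$\sigma<1$, the state is not overloaded, and $|\alpha|>1/\nu$.* Then $Z\le C\nu|\alpha|$, so $CK^8Z^3\le\frac12E(\alpha)$.

#### Step 5: The remaining states

Now $\sigma<1$, $|\alpha|\le1/\nu$ and $\phi\le2C_1$. We must show that $X\ge D'$.

Since $\phi<\Lambda$, (8) gives

$$t_j\ge7\ \Longrightarrow\ z_j>3.\tag{23}$$

So the force in the third row of the table vanishes. Also $S^+=\chi(\sigma+2)$ near $x$, and (12) gives $D'=o(1)$.

Call latch $j$ *blocked* if $j\ge2$, $t_j>0$ and $S(x_{j-1}/A)<1$. Call it *loose* if it is not blocked and $|z_j-b_j|>1/K$.

If latch $j$ is not blocked, then $b_j$ agrees with $\rho(t_j)$ to second order. This follows from (23) and the flatness of $\chi$ at $0$ and $1$. Thus

$$\dot b_j=\rho'(t_j)\dot t=O(K),\qquad\ddot b_j=\rho''(t_j)\dot t^2=O(K^2),\tag{24}$$

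and these quantities vanish for all but two such latches.

**Case 1: Some latch is blocked or loose.** Put $G=\sum P_j+\nu h\sum d_j^2$. We first show that $G\ge K$.

If latch $j$ is blocked, then $P_{j-1}\ge K$ by (23) and (16). If it is loose, its spring force has magnitude at least $\nu/2$ by (4) and the convexity of $U$. A wall force, if present, has the same sign. So either $|u_j|>1$ and (17) applies, or $|hd_j|\ge\nu/4$. In both cases $G\ge K$.

Next consider the losses in (21). By (24), the latches that are not blocked lose $O(\nu hK^2)=o(K)$ in total. For a blocked latch, $|\dot z_j|\le C\nu/h\le\lambda$ when $0<z_j<1$. Its loss is therefore at most

$$C\nu h\lambda^2\big(1+\dot S_{j-1}^2+|\ddot S_{j-1}|\big)=o(P_{j-1}).$$

It remains to bound the term with $\psi''$ in (19). It matters only if $\phi_j>0$ and $3<z_j<4$. There $b_j=\rho(t_j)$ locally, so (13) gives $\nu/(2h)\le\dot z_j\le2d_j$. Also $\dot t\le CK$ by (11).

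- If $\psi'(z_j)\ge\nu^{-3}$, then $\psi'\dot z_j\ge K\nu/2$, so $\dot W_j\le-\psi'\dot z_j/2$. Since $\Lambda(\psi')^2/8\ge|\psi''|$, the first term in (19) absorbs the loss.
- If $\psi'(z_j)<\nu^{-3}$, then (2) gives $|\psi''|\le C\nu^{-3}(K\nu^3)^\theta\le C\nu^{-5/2}$. The loss is at most $C\nu^{-5/2}d_j^2/K=o(\nu h)d_j^2$.

Finally, $Q^J\ge-O(1/\nu)$. Altogether, $X\ge(\frac12-o(1))G-o(K)\ge D'$.

In the next two cases no latch is blocked or loose. Then $\phi=0$ by (8), and $H''\ge K/3$ for every spring.

**Case 2: $\sigma<-1$.** By (11), $v_s^2\ge1-o(1)$. We show that all losses total $o(1)$.

Suppose $\ddot b_j\ne0$. Then $t_j\in(0,1)\cup(7,8)$, so $z_j\le\rho(1)+1/K<1$ or $z_j>5$. The only force on this latch is $v_{y_j}=-\nu H'$. Hence

$$-\nu hH'\ddot b_j=h^2\big(d_j+\dot b_j+\alpha z_j\big)\ddot b_j.$$

The term with $\alpha z_j$ is $O(h^2K^2)=o(1)$. The term with $d_j$ has absolute value at most $\frac14\nu hH''d_j^2+Ch^3K^3/\nu$. The square in (20) absorbs it up to $o(1)$.

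The remaining terms add up to

$$h^2\sum_j\dot b_j\ddot b_j=\frac{h^2\dot t^3}2\,\frac d{dt}\sum_j\rho'(t_j)^2.$$

By (3), this vanishes unless $t\in(0,1)\cup(7K,7K+1)$. On those intervals it is $O(K\nu^{-6})\dot\sigma^2$, whereas $Q^J\ge K\dot\sigma^2/(3\nu)-O(1/\nu)$. Elsewhere $Q^J\ge-O(1/\nu)$.

Also $(K^2\nu)^{-1}\sum\dot b_j^2=O(1/\nu)$ by (24). The other negative terms of $X$ are $o(1)$ or are absorbed by the squares. Thus $X\ge\frac34-o(1)\ge D'$.

**Case 3: $\sigma\ge-1$.** Here $S^+=1$, $b_j=\bar\rho$ and $z_j>5$. The quantities $\dot S,\ddot S,\dot b_j,\ddot b_j,I_j$ and $Q^J$ all vanish. The loss in (20) totals $O(\nu h)\alpha^2\le\frac12E(\alpha)$. Therefore

$$X\ge\tfrac1{12}K\nu h\sum_jd_j^2+\tfrac12\sum_jP_j\ge0.$$

If some $|R_j|>1/K$ or some $|d_j|>\nu^5$, then $X\ge1\ge D'$, using (16) in the first case.

Otherwise, use $H\le2/K$ and $\nu h|H'|=h^2|d_j+\alpha z_j|$ to obtain

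$$|R|\le\nu h\sum_j|2H-z_jH'|+\lambda A^2\sum_j|R_j|\le\frac C{K\nu}\le\frac1K.$$

Then $D'=0\le X$. This completes the induction. ∎

### C. Proof of Theorem 1

**Stationary points of a block.** We claim that, for $\alpha=0$ and any admissible $p$, the equation $v=0$ has exactly one solution $x_k^\star$. This solution does not depend on $p$, and it satisfies $F_k(1,x_k^\star)=0$ and $S_k(x_k^\star)=1$.

Assume this for block $k$. The state with $s=0$, $y_j=h\bar\rho$ and $x_j=Ax_k^\star$ has value $0$ and status $1$, so it is a solution for block $k+1$.

Conversely, let $v=0$ at $x$. At points of $\Omega_{k+1}$ tending to $x$ we have $Q\to0$. By (6), their status is eventually $1$. Hence $S^+(x)=1$ and $\sigma\ge-1$.

Equation (11) now gives $s\le0$ and $\phi\le1/7$. By (8), every $z_j>3$. Each child has amplitude $A$ and zero velocity, so $x_j=Ax_k^\star$. Also $b_j=\bar\rho$. The force on $y_j$ is positive for $z_j<\bar\rho$ and negative for $z_j>\bar\rho$. Thus $z_j=\bar\rho$, which gives $\phi=0$ and $s=0$.

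**Smoothness of the chain.** Write $a'=\beta aS_k(x/a)$. For small $\beta$, induction gives $|\partial_a\tilde F_n|\le2\bar Ra$. The second term of (7) therefore exerts on the first block a push with $|p|\le2\bar R\beta^2\le\nu^{-1/2}$.

Suppose $\tilde F_{n-1}$ is $\tilde L$-smooth. For a direction $(u,u')$, where $u'$ is the part along $x'$, the Hessian form of $\tilde F_n$ has absolute value at most

$$\big(L_k+C_\nu\beta^2(1+\tilde L)\big)\|u\|^2+\tilde L\|u'\|^2.$$

So $\tilde L=2L_k+2$ works for all $n$ when $\beta$ is small. The property in Lemma 1(2) also passes to $\tilde F_n$.

**Curvature of the chain.** Define $v$ and $Q$ for $\tilde F_n$ as in Section 4.1, with $p=0$. We prove by induction that, at almost every state and for all $\alpha$,

$$Q\ge\tfrac14\|v\|^2-2K^{10}(1+|\alpha|)^3\,\mathbf 1\{\alpha\ne0\}.\tag{25}$$

Lemma 2 applies to the first block. If $a'=0$ nearby, the second term of (7) has Hessian at least the identity, and (25) follows. The boundary of $\{a'=0\}$ is a null set.

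Suppose $a'>0$. By (10), the first two derivatives of $a'$ along the line are $\beta(\alpha S_k+\dot S)$ and $\beta\ddot S$. By (2) and (12),

$$|\dot S|\le C_\nu(1+|\alpha|)\sqrt{S_k},\qquad|\ddot S|\le C_\nu(1+|\alpha|)^2.$$

By homogeneity and induction, the second term of (7) contributes at least $\frac14\|v_{x'}\|^2$ minus a loss of at most

$$2K^{10}\,\frac{\big(a'+\beta|\alpha S_k+\dot S|\big)^3}{a'}+2\bar Ra'\beta|\ddot S|\le C_\nu\beta^2(1+|\alpha|)^3.$$

Take $\beta$ with $C_\nu\beta^2\le\nu^{-1/2}$. There are three possibilities.

- If $\alpha\ne0$, this loss and $E(\alpha)$ together are covered by the last term of (25).
- If $\alpha=0$ and $S_k<1$, the surplus $D$ covers the loss.
- If $\alpha=0$ and $S_k=1$, both derivatives of $a'$ vanish and there is no loss.

This proves (25), and hence (1) for $f$ with $\mu=1/4$.

**The remaining claims.** At a stationary point of $f$, the first block has $v=0$ with an admissible push. It is therefore at $x_k^\star$, with status $1$. Repeating this for the later blocks shows that $f$ has exactly one stationary point, where $f=0$. This proves Part 1.

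At $x_0$ we have $t=0$ and $S_k=0$. Only $s^2/2+J(s)$ contributes to the value and the gradient, which proves Part 2.

If the last latch of a block vanishes, all later amplitudes vanish nearby. Part 3 then follows from Lemma 1(2) and 1(3).

If the very last latch vanishes, there is a first block $i\le n$ whose status is below $1$. Its amplitude is $\beta^{i-1}$. Lemma 1(4) gives Part 4. ∎

### D. Proof of Theorem 2 and Corollary 1

Choose $N\ge10/\delta$, and fix $\nu,\Lambda',\beta$ as above. Then

$$K-1\ge K/\nu=\lambda^{(N-1)/(N+9)}\ge\lambda^{1-\delta}.$$

Let $C_\nu\ge1$ be the constant of Theorem 1, and put $\kappa_\delta=4C_\nu\lambda$. Take the largest $k\ge1$ with $4C_\nu\lambda^k\le\kappa$, and the largest $n\ge1$ with $\beta^{2(n-1)}\ge200\varepsilon$. For a suitable $c_\delta>0$, the number $T=nT_k$ of latches satisfies

$$c_\delta\kappa^{1-\delta}\log(1/\varepsilon)\le T-1<T\le\kappa\log(1/\varepsilon).$$

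The function $f$ of Theorem 1 has $d\le2T$ variables, and $4\mu f\in\mathcal C(\mu,L)$. Wherever the last latch vanishes, Theorem 1 and Proposition 1 give

$$f\ge100\varepsilon>\varepsilon f(x_0),\qquad\|\nabla f\|^2\ge f/2\ge50\varepsilon>\varepsilon\|\nabla f(x_0)\|^2.\tag{26}$$

For a linear-span method, Theorem 1(3) shows that only the first $i$ latches can be nonzero after $i$ queries. So (26) holds at any output obtained from at most $T-1$ queries. This proves Corollary 1.

For a deterministic method we use a resisting oracle, as in [6], [15]. Translate the starting point to $0$, and consider on $\mathbb R^{d+T}$ the function

$$f_V(x)=4\mu\Big(f(x_0+V^\top x)+\tfrac12\|x-VV^\top x\|^2\Big),$$

where $V$ has $d$ orthonormal columns. Smoothness, condition (1) and uniqueness of the stationary point are preserved by orthogonal direct sums. Hence $f_V\in\mathcal C(\mu,L)$.

Fix the controller columns of $V$ in advance. Pad the method to exactly $T-1$ queries, and regard its output as query $T$. After query $i$ is announced, choose the column of latch $i$ orthogonal to all earlier columns and to queries $1,\dots,i$. The dimension $d+T$ leaves room for this choice.

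Latches $i,\dots,T$ then vanish at query $i$. By Theorem 1(3), the reply depends only on columns already chosen. All replies are therefore consistent with the final $V$. The last latch vanishes at the output, and the added quadratic can only increase the value and the gradient norm. Inequality (26) completes the proof. ∎

### E. Proof of Proposition 1

The time-$t$ map of the flow $x'(t)=-\nabla f(x(t))$ is bi-Lipschitz. By Fubini's theorem, almost every trajectory satisfies (1) at almost every time. Along such a trajectory,

$$\frac d{dt}\|\nabla f\|^2=-2\langle\nabla^2f\,\nabla f,\nabla f\rangle\le-2\mu\|\nabla f\|^2.$$

Thus $\|\nabla f(x(t))\|\le e^{-\mu t}\|\nabla f(x(0))\|$. By continuity, this holds for every trajectory.

Every trajectory therefore has finite length and converges to the unique stationary point $x^\star$. Consequently,

$$0\le f(x(0))-f(x^\star)=\int_0^\infty\|\nabla f(x(t))\|^2\,dt\le\frac{\|\nabla f(x(0))\|^2}{2\mu}.$$

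A gradient step of size $1/L$ decreases $f$ by at least $\|\nabla f\|^2/(2L)$. It therefore multiplies $f-f^\ast$ by at most $1-1/\kappa$. ∎
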